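\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Surrogate-Based Accelerated Newton Proximal Extragradient Method for Convex Optimization:\\ Optimal Complexity under Large Relative Hessian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

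\begin{document}
\maketitle

\begin{abstract}
Huang, Jiang and Jiang showed that the Accelerated Newton Proximal Extragradient (A-NPE) method keeps its $\tilde O(\epsilon^{-2/7})$ oracle complexity under small absolute Hessian errors, and the optimal dependence on such errors is now known. We allow in addition a large relative error. The second-order information comes from a convex surrogate with Lipschitz Hessian, which may overestimate the curvature of the objective by a factor $\kappa$. The objective itself need not be twice differentiable. With absolute error $\delta$, our surrogate-based A-NPE method (SA-NPE) solves composite convex problems in
\[
O\big(\epsilon^{-2/7}+\kappa^{3/10}\epsilon^{-1/5}+\sqrt{\delta/\epsilon}+\sqrt{\kappa}\,\log(1/\epsilon)\big)
\]
oracle calls, without line search. We prove a lower bound for deterministic methods that matches up to an absolute constant. In particular, a relative error as large as $\kappa=O(\epsilon^{-2/7})$ leaves the optimal complexity $O(\epsilon^{-2/7})$ intact, and this threshold is sharp.
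\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the composite convex problem
\begin{equation}\label{eq:main}
f^*=\min_{x\in\br^d}\ f(x):=g(x)+h(x),
\end{equation}
where $g$ is convex and differentiable, and $h$ is a known convex function that may be nonsmooth. Let $R$ bound the distance from the starting point to a solution, let $L_2$ be the Lipschitz constant of the Hessian in use, and put $Q=L_2R^3/\epsilon$.

With exact Hessians, the complexity of \eqref{eq:main} is well understood. Cubic regularization \cite{NP06} needs $O(Q^{1/2})$ steps (with $R$ the radius of the initial level set), and its accelerated version \cite{Nes08} needs $O(Q^{1/3})$. The A-NPE method of Monteiro and Svaiter \cite{MS13} needs $\tilde O(Q^{2/7})$. Arjevani et al.\ \cite{ASS19} proved the lower bound $\Omega(Q^{2/7})$, which was attained by Kovalev and Gasnikov \cite{KG22} and Carmon et al.\ \cite{CHJJS22}.

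Since exact Hessians are expensive, much work replaces them by matrices $H(x)$ with $\|H(x)-\nabla^2g(x)\|\le\delta$; see, for example, \cite{GLZ17,Aga24}. Huang, Jiang and Jiang \cite{HJJ24} brought this model to A-NPE. Their main theorem gives $O(\epsilon^{-2/7})$ oracle calls times a squared logarithm, provided that $h$ and $H(\cdot)$ are Lipschitz and that $\delta$ can be decreased on demand. For $h=0$, Chen et al.\ \cite{CLLLZ26} obtained the optimal bound $O(Q^{2/7}+\sqrt{\delta R^2/\epsilon})$. Agafonov et al.\ gave a parameter-free method \cite{Aga26a} and a method with stochastic gradients \cite{Aga26b}. Zhang et al.\ \cite{ZCLZ26} settled, up to logarithms, the case of exact but infrequent Hessians.

In the absolute error model, the rate $\epsilon^{-2/7}$ requires $\delta=O(\epsilon^{3/7})$. A matrix that is wrong by a factor of two has an error comparable to $\|\nabla^2g\|$, and the bounds above then give only the first-order rate $\epsilon^{-1/2}$. Such errors arise when $H$ is the Hessian of a simpler function $\phi$, for instance a sub-sampled objective. The natural hypothesis in that case is
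\begin{equation}\label{eq:informal}
\kappa^{-1}\nabla^2\phi(x)\preceq\nabla^2g(x)\preceq\nabla^2\phi(x)+\delta I .
\end{equation}

For $\delta=0$, condition \eqref{eq:informal} is relative smoothness together with relative strong convexity \cite{BBT17,LFN18}. The Bregman gradient method then takes $\tilde O(\kappa)$ steps, but each step is a complete minimization of $\phi$ plus a linear term. Dragomir et al.\ \cite{DTAB22} showed that Bregman gradient methods cannot be accelerated for general $\phi$. Hendrikx et al.\ \cite{HXBBM20} obtained asymptotic acceleration when $\phi$ is strongly convex with Lipschitz Hessian, again with a complete minimization in each step. One may also solve the A-NPE subproblems by a preconditioned accelerated method, in the manner of Carmon et al.\ \cite{Ball20}. This leads to about $(Q/\kappa)^{2/7}$ subproblems of cost $\tilde O(\sqrt\kappa)$ each, so that a power of $\kappa$ multiplies $Q^{2/7}$.

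We show that no such factor is necessary. Our method, SA-NPE, uses $\nabla g$, $\nabla\phi$ and a $\delta$-inexact Hessian of $\phi$. It finds an $\epsilon$-optimal solution in $O(T_\epsilon)$ oracle calls (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:T}
T_\epsilon:=Q^{2/7}+\kappa^{3/10}Q^{1/5}+\sqrt{\delta R^2/\epsilon}+\sqrt\kappa\,\log(E_0/\epsilon)
\end{equation}
and $E_0/R$ bounds the norm of an initial subgradient. Every deterministic method needs $\Omega(T_\epsilon)$ calls (Theorem~\ref{thm:lower}). The second term is at most the first exactly when $\kappa\le Q^{2/7}$, which gives the sharp tolerance to relative errors (Corollary~\ref{cor:threshold}).

The absolute error model is the special case $\phi=g$, $\kappa=1$. There our bound removes the logarithmic factors and the Lipschitz conditions on $h$ and $H$ from \cite{HJJ24}, and it agrees with \cite{CLLLZ26} up to an additive logarithm. The advance over those works is the optimal dependence on $\kappa$, which to our knowledge is new on both the upper and the lower side. The method does need the problem constants as input, unlike \cite{Aga26a}, and we assume that its trust-region subproblems are solved exactly, whereas \cite{HJJ24} allows approximate Newton steps.

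The main device is a Bregman term of $\phi$ that is centered at the previous iterate, while the trust region is centered at the extrapolated point. This term improves the conditioning of the subproblem, and relative strong convexity pays for it. It is a discrete relative of Hessian-driven damping \cite{AABR02}. Several other ingredients are borrowed. Acceleration with balls comes from \cite{Ball20}, the relaxed update from \cite{CHJJS22}, and the counting of two kinds of steps within an epoch from \cite{ABJS26,CLLLZ26}. The dual correction is in the spirit of Solodov and Svaiter \cite{SS00}, and the inner loop of fixed length follows gradient sliding \cite{Lan16}. The hard instance combines the chains of \cite{NY83,ASS19} with the idea, from \cite{DTAB22}, of placing part of the hard function inside the reference function.

Section~\ref{sec:pre} states the assumptions, and Section~\ref{sec:overview} describes the method. Section~\ref{sec:inner} analyzes its inner procedure, and Section~\ref{sec:complexity} derives the total complexity. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:examples} gives examples of surrogates. Technical lemmas are proved in the appendix.

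\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_P^2=\ip{Pu}{u}$ for $P\succeq0$. The Bregman divergence of a differentiable function $F$ is $D_F(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}$.

\begin{definition}
A point $y$ is an $\epsilon$-optimal solution of \eqref{eq:main} if $f(y)-f^*\le\epsilon$.
\end{definition}

\begin{assumption}\label{as:f}
The functions $g,h:\br^d\to\br$ are convex, and $g$ is differentiable. The function $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. Moreover $R\|\nabla g(x_0)+h'\|\le E_0$ for some $h'\in\partial h(x_0)$.
\end{assumption}

\begin{assumption}\label{as:phi}
There are a convex function $\phi\in C^2(\br^d)$, symmetric matrices $H(x)$, and constants $L_2>0$, $\kappa\ge1$, $\delta\ge0$ such that, for all $x,y\in\br^d$,
\begin{gather}
\|\nabla^2\phi(x)-\nabla^2\phi(y)\|\le L_2\|x-y\|,\qquad \|H(x)-\nabla^2\phi(x)\|\le\delta,\label{eq:lip}\\
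\kappa^{-1}D_\phi(y,x)\le D_g(y,x)\le D_\phi(y,x)+\tfrac\delta2\|y-x\|^2.\label{eq:rel}
\end{gather}
\end{assumption}

For $g\in C^2$, condition \eqref{eq:rel} is equivalent to \eqref{eq:informal}. No bound on $\|H(x)-\nabla^2g(x)\|$ is assumed.

\begin{definition}
An oracle call at $x$ returns $g(x)$, $\nabla g(x)$, $\phi(x)$, $\nabla\phi(x)$ and $H(x)$. The function $h$ and the constants $L_2,\kappa,\delta,R,E_0$ are known to the method.
\end{definition}

It is convenient to store the center of a Bregman divergence as a dual vector. Let $\phi^*$ be the convex conjugate of $\phi$.

\begin{definition}
For $u\in\br^d$ and $s\in\operatorname{dom}\phi^*$, the Fenchel--Young gap is
\[
\Delta(u,s)=\phi(u)+\phi^*(s)-\ip su .
\]
\end{definition}

The gap is nonnegative and convex in each argument separately, and $\Delta(u,\nabla\phi(p))=D_\phi(u,p)$. The conjugate appears only in the analysis.

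\section{Overview of the SA-NPE Method}\label{sec:overview}
\subsection{The SA-NPE Method and the Approximate Solution to the Subproblem}
The method runs in epochs, each of which halves an upper bound $E$ on the error. An epoch uses the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=\tau(E):=\max\Big\{t\in(0,\tfrac16]:\ 176\min\{1,\tfrac1{\kappa t}\}\big(\delta R^2t^2+L_2R^3t^{7/2}\big)\le E\Big\},\\
\beta=\min\{1,\tfrac1{\kappa\tau}\},\qquad r=\tau^{3/2}R,\qquad \eta=\delta+L_2r .
\end{gathered}
\end{equation}
The maximum exists because the left side of the constraint is continuous and tends to zero with $t$. By construction,
\begin{equation}\label{eq:par2}
\tau\beta\le1/\kappa,\qquad 11\beta\eta r^2\le\tau E/16 .
\end{equation}

Each iteration approximately minimizes $f+(1-\tau)\beta\Delta(\cdot,s)$ over a ball of radius $r$ around an extrapolated point $\tilde x$. Relative to $\phi$, this function has condition number of order $1/\beta$ instead of $\kappa$. The accuracy we need is the following.

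\begin{definition}\label{def:as}
Let $\tilde x\in\br^d$ and $s\in\operatorname{dom}\phi^*$. A triple $(\tilde y,\tilde s,v)\in\br^d\times\operatorname{dom}\phi^*\times\br^d$ is a damped approximate solution at $(\tilde x,s)$ if, for all $u\in\br^d$,
\begin{multline}\label{eq:cert}
f(\tilde y)+\tfrac23\beta\Delta(\tilde y,s)+\tfrac13\beta\Delta(\tilde y,\tilde s)+r\|v\|\\
\le f(u)+(1-\tau)\beta\Delta(u,s)-\beta\Delta(u,\tilde s)-\ip v{u-\tilde x}+11\beta\eta r^2 .
\end{multline}
\end{definition}

Algorithm~\ref{alg:main} is the main loop. The sequence $x_k$ restarts from the same point $x_0$ in every epoch, while $y$ and $s$ are carried over.

\begin{algorithm}[ht]
\caption{The SA-NPE Method}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} $y=x_0$, $s=\nabla\phi(x_0)$, $E=E_0$.
\WHILE{$E>\epsilon$}
\STATE Set $\tau,\beta,r,\eta$ by \eqref{eq:par}, and set $y_0=y$, $s_0=s$, $\pi_0=1$, $k=0$.
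\WHILE{$\pi_k>1/8$}
\STATE Set $\tilde x_k=(1-\tau)y_k+\tau x_k$.
\STATE Compute a damped approximate solution $(\tilde y_k,\tilde s_k,v_k)$ at $(\tilde x_k,s_k)$ by Algorithm~\ref{alg:inner}.
\STATE Set $\lambda_k=\min\{\frac12,\frac{\tau E}{9r\|v_k\|}\}$ (with $\lambda_k=\frac12$ if $v_k=0$), and
\begin{align*}
y_{k+1}&=(1-\lambda_k)y_k+\lambda_k\tilde y_k,& s_{k+1}&=(1-\lambda_k)s_k+\lambda_k\tilde s_k,\\
\pi_{k+1}&=(1-\lambda_k\tau)\pi_k,& x_{k+1}&=x_k-\frac{\lambda_k\tau R^2}{\pi_{k+1}E}\,v_k .
\end{align*}
\STATE Set $k\leftarrow k+1$.
\ENDWHILE
\STATE Set $y\leftarrow y_k$, $s\leftarrow s_k$, $E\leftarrow E/2$.
\ENDWHILE
\STATE \textbf{Output:} $y$.
\end{algorithmic}
\end{algorithm}

\subsection{The Inner Procedure}
Given $(\tilde x,s)$, define
\begin{equation}\label{eq:model}
\begin{gathered}
\cB=\{u:\|u-\tilde x\|\le r\},\qquad P=H(\tilde x)+2\eta I,\qquad \tilde g=g-\tau\beta\phi,\\
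q(u)=\phi(\tilde x)+\ip{\nabla\phi(\tilde x)}{u-\tilde x}+\tfrac12\|u-\tilde x\|_P^2,\\
\Psi(u)=\beta\big(q(u)-(1-\tau)\ip su\big),\qquad w=\argmin_{u\in\cB}\ \{q(u)-\ip su\}.
\end{gathered}
\end{equation}
Algorithm~\ref{alg:inner} takes a fixed number of accelerated steps on $\tilde g+h+\Psi$, and then makes one correction to obtain the new dual vector.

\begin{algorithm}[ht]
\caption{The Inner Procedure}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input:} $(\tilde x,s)$. Form \eqref{eq:model}, and set $N=\lceil11/\sqrt\beta\,\rceil$, $A_0=0$, $u_0=z_0=w$.
\FOR{$i=1,\dots,N$}
\STATE Set $a_i=i/2$, $A_i=A_{i-1}+a_i$, and $\xi_i=(A_{i-1}u_{i-1}+a_iz_{i-1})/A_i$.
\STATE Let $l_i(u)=\tilde g(\xi_i)+\ip{\nabla\tilde g(\xi_i)}{u-\xi_i}$, and compute
\[
z_i=\argmin_{u\in\cB}\ \Theta_i(u),\qquad \Theta_i(u):=\tfrac12\|u-w\|_P^2+\textstyle\sum_{j\le i}a_j\,(l_j+h+\Psi)(u).
\]
\STATE Set $u_i=(A_{i-1}u_{i-1}+a_iz_i)/A_i$.
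\ENDFOR
\STATE \textbf{Correction:} take a multiplier $\mu\ge0$ of the last subproblem, that is,
\begin{equation}\label{eq:kkt}
0\in A_N^{-1}\partial\Theta_N(z_N)+\mu(z_N-\tilde x),\qquad \mu\,(r-\|z_N-\tilde x\|)=0 .
\end{equation}
\STATE Set $\alpha=1/(\beta A_N)$ and $p=z_N+\alpha(z_N-w)$.
\STATE \textbf{Output:} $\tilde y=u_N$, $\ \tilde s=\nabla\phi(p)$, $\ v=\beta(\tilde s-\nabla q(p))-\mu(z_N-\tilde x)$.
\end{algorithmic}
\end{algorithm}

The multiplier exists because $\Theta_N$ is finite and convex on $\br^d$. Each subproblem minimizes a convex quadratic plus a multiple of $h$ over a ball, and needs no oracle call. All these quadratics have a multiple of $P$ as their Hessian, so for $h=0$ one eigendecomposition serves the whole procedure.

\section{Complexity of the Inner Procedure}\label{sec:inner}
Assumptions~\ref{as:f} and~\ref{as:phi} are in force in this section and the next.

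\subsection{Preliminary Results}
The first lemma compares the quadratic model with $g$ and $\phi$. Its last part is the reason for starting at $w$.

\begin{lemma}\label{lem:model}
The objects in \eqref{eq:model} have the following properties.
\begin{enumerate}
\item[(a)] $P\succ0$, the function $\tilde g$ is convex on $\br^d$, and $D_{\tilde g}(u',u)\le\frac12\|u'-u\|_P^2$ for $u,u'\in\cB$.
\item[(b)] If $u$ and $p$ are within distance $2r$ of $\tilde x$, then $D_\phi(u,p)\le\frac12\|u-p\|_P^2$ and $\|\nabla\phi(p)-\nabla q(p)\|\le4\eta\|p-\tilde x\|$.
\item[(c)] $\frac12\|u-w\|_P^2\le\Delta(u,s)+2\eta r^2$ for $u\in\cB$.
\end{enumerate}
\end{lemma}

The second lemma is the usual estimate for accelerated dual averaging \cite{Tse08}.

\begin{lemma}\label{lem:agd}
In Algorithm~\ref{alg:inner}, $u_N\in\cB$, $\alpha\le1/30$, and $A_N(\tilde g+h+\Psi)(u_N)\le\Theta_N(z_N)$.
\end{lemma}

\subsection{Analysis of the Correction Step}
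\begin{theorem}\label{thm:inner}
Algorithm~\ref{alg:inner} makes at most $14/\sqrt\beta$ oracle calls and returns a damped approximate solution at $(\tilde x,s)$.
\end{theorem}

\begin{proof}
The calls are at $\tilde x,\xi_1,\dots,\xi_N,p$, and $N+2\le14/\sqrt\beta$. Write
\[
z=z_N,\qquad \tilde f=\tilde g+h,\qquad \Gamma=h+A_N^{-1}\textstyle\sum_ja_jl_j,\qquad W=\tfrac12\|\tilde y-w\|_P^2 .
\]
Since $\tilde g$ is convex, $\Gamma\le\tilde f$ on all of $\br^d$. We have $\Theta_N/A_N=\Gamma+\hat\Psi$, where $\hat\Psi=\Psi+\frac{\alpha\beta}2\|\cdot-w\|_P^2$. This quadratic has Hessian $(1+\alpha)\beta P$, and $\nabla\hat\Psi(z)=\nabla\Psi(p)$. By \eqref{eq:kkt},
\[
\zeta:=-\nabla\Psi(p)-\mu(z-\tilde x)\in\partial\Gamma(z),\qquad\text{and}\qquad v=\zeta+\beta\tilde s-(1-\tau)\beta s .
\]
Put $\omega=\tilde f(\tilde y)-\Gamma(z)-\ip\zeta{\tilde y-z}$. Then $\omega\ge0$ and
\begin{equation}\label{eq:subgrad}
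\tilde f(u)\ge\tilde f(\tilde y)+\ip\zeta{u-\tilde y}-\omega\qquad\text{for all }u\in\br^d .
\end{equation}

We first bound the errors in terms of $W$. Lemma~\ref{lem:agd} gives $\tilde f(\tilde y)-\Gamma(z)\le\hat\Psi(z)-\Psi(\tilde y)$. Hence
\begin{equation}\label{eq:omega}
\begin{aligned}
\omega&\le\hat\Psi(z)+\ip{\nabla\hat\Psi(z)}{\tilde y-z}-\Psi(\tilde y)+\mu\ip{z-\tilde x}{\tilde y-z}\\
&=\alpha\beta W-\tfrac{(1+\alpha)\beta}2\|\tilde y-z\|_P^2+\mu\ip{z-\tilde x}{\tilde y-z}.
\end{aligned}
\end{equation}
The last term is nonpositive, because $\tilde y\in\cB$ and $\|z-\tilde x\|=r$ whenever $\mu>0$. As $\omega\ge0$, it follows that $(1+\alpha)\|\tilde y-z\|_P^2\le2\alpha W$. Now $\tilde y-p=(1+\alpha)(\tilde y-z)-\alpha(\tilde y-w)$, so the Cauchy--Schwarz inequality yields
\[
\|\tilde y-p\|_P^2\le(1+2\alpha)\big[(1+\alpha)\|\tilde y-z\|_P^2+2\alpha W\big]\le6\alpha W .
\]
Also $\|p-\tilde x\|\le(1+2\alpha)r\le\frac54r$. With $e=\beta(\tilde s-\nabla q(p))$, Lemma~\ref{lem:model}(b) gives
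\begin{equation}\label{eq:errs}
\Delta(\tilde y,\tilde s)=D_\phi(\tilde y,p)\le3\alpha W,\qquad \|e\|\le5\beta\eta r .
\end{equation}
Since $v=e-\mu(z-\tilde x)$, complementarity gives $\mu\|z-\tilde x\|^2=r\|v-e\|$. Together with \eqref{eq:omega}, this shows
\begin{equation}\label{eq:move}
-\ip v{\tilde y-\tilde x}-\omega\ \ge\ \mu\|z-\tilde x\|^2-r\|e\|-\alpha\beta W\ \ge\ r\|v\|-10\beta\eta r^2-\alpha\beta W .
\end{equation}

Now consider
\[
F(u)=f(u)+(1-\tau)\beta\Delta(u,s)-\beta\Delta(u,\tilde s)-\ip v{u-\tilde x}.
\]
It differs from $\tilde f(u)-\ip\zeta u$ by a constant, so \eqref{eq:subgrad} says that $F(u)\ge F(\tilde y)-\omega$. By \eqref{eq:move} and $\tau\le1/6$,
\[
F(u)\ge f(\tilde y)+\tfrac56\beta\Delta(\tilde y,s)-\beta\Delta(\tilde y,\tilde s)+r\|v\|-10\beta\eta r^2-\alpha\beta W .
\]
Finally, \eqref{eq:errs}, $\alpha\le1/30$ and Lemma~\ref{lem:model}(c) give
\[
\tfrac43\Delta(\tilde y,\tilde s)+\alpha W\le5\alpha W\le\tfrac16\Delta(\tilde y,s)+\tfrac13\eta r^2 .
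\]
The last two displays imply \eqref{eq:cert}.
\end{proof}

\section{Complexity Analysis of the SA-NPE Method}\label{sec:complexity}
\subsection{Convergence of the Main Loop}
Fix an epoch with error bound $E$ and parameters \eqref{eq:par}. Define
\begin{gather*}
G(y,s)=f(y)-f^*+\tau\beta\Delta(x^*,s),\qquad \cE_E(y,s)=G(y,s)+\tfrac23\beta\Delta(y,s),\\
\cP_k=\cE_E(y_k,s_k)+\frac{\pi_kE}{2R^2}\|x_k-x^*\|^2 .
\end{gather*}
All terms are nonnegative, and $G$ is jointly convex. Every $\pi_k$ computed in the epoch exceeds $\frac18\cdot\frac{11}{12}>\frac19$.

\begin{proposition}\label{prop:step}
Every iteration of the epoch satisfies
\begin{equation}\label{eq:step}
\cP_{k+1}-\frac E{16}\le(1-\lambda_k\tau)\Big(\cP_k-\frac E{16}\Big)-\frac12\lambda_kr\|v_k\| .
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a plus sign. Add \eqref{eq:cert} at $u=y$ with weight $1-\tau$ and at $u=x^*$ with weight $\tau$. Using $(1-\tau)y+\tau x^*-\tilde x=\tau(x^*-x)$ and \eqref{eq:par2}, we get
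\begin{multline}\label{eq:comb}
G(\tilde y,\tilde s)+\beta\big[\tfrac23\Delta(\tilde y,s)+(1-\tau)\Delta(y,\tilde s)+\tfrac13\Delta(\tilde y,\tilde s)\big]\\
\le(1-\tau)G(y,s)+(1-\tau)^2\beta\Delta(y,s)+\tau\ip v{x-x^*}-r\|v\|+\tau E/16 .
\end{multline}
Separate convexity of $\Delta$ gives
\[
\Delta(y_+,s_+)\le(1-\lambda)^2\Delta(y,s)+\lambda(1-\lambda)\big[\Delta(\tilde y,s)+\Delta(y,\tilde s)\big]+\lambda^2\Delta(\tilde y,\tilde s).
\]
Since $\lambda\le\frac12$ and $1-\tau\ge\frac23$, the quantity $\cE_E(y_+,s_+)$ is therefore at most
\[
(1-\lambda)G(y,s)+\tfrac23(1-\lambda)^2\beta\Delta(y,s)+\lambda\cdot\big(\text{left side of \eqref{eq:comb}}\big).
\]
After substituting \eqref{eq:comb}, the coefficient of $\beta\Delta(y,s)$ is
\[
\tfrac23(1-\lambda)^2+\lambda(1-\tau)^2\le\tfrac23-\lambda+\lambda(1-\tau)\le\tfrac23(1-\lambda\tau),
\]
where $\lambda\le\frac12$ was used again. Thus
\[
\cE_E(y_+,s_+)\le(1-\lambda\tau)\cE_E(y,s)+\lambda\tau\ip v{x-x^*}-\lambda r\|v\|+\lambda\tau E/16 .
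\]
The update of $x$ gives
\[
\frac{\pi_+E}{2R^2}\|x_+-x^*\|^2=(1-\lambda\tau)\frac{\pi E}{2R^2}\|x-x^*\|^2-\lambda\tau\ip v{x-x^*}+\frac{\lambda^2\tau^2R^2\|v\|^2}{2\pi_+E}.
\]
The last term is at most $\frac12\lambda r\|v\|$, because $\pi_+\ge\frac19$, $\lambda\|v\|\le\tau E/(9r)$ and $\tau^3R^2=r^2$. Adding the two displays proves \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:epoch}
If $\cE_E(y_0,s_0)\le E$, then the epoch ends after $K\le43/\tau$ iterations, and $\cE_E(y_K,s_K)\le E/4$.
\end{theorem}

\begin{proof}
We have $\cP_0\le3E/2$. Let $n_k$ be the number of indices $i<k$ with $\lambda_i<\frac12$. For these indices, $\frac12\lambda_ir\|v_i\|=\tau E/18$. Divide \eqref{eq:step} by $\pi_{k+1}\le1$ and sum to obtain
\begin{equation}\label{eq:unroll}
0\le\cP_k\le\frac E{16}+\pi_k\Big(\frac32-\frac{n_k\tau}{18}\Big)E .
\end{equation}
Since $\pi_k\ge\frac19$, this forces $n_k\tau\le18(\frac32+\frac9{16})<38$. The other indices have $\lambda_i=\frac12$, so $\frac19\le\pi_k\le\exp(-(k-n_k)\tau/2)$ and $(k-n_k)\tau<5$. Hence the epoch ends at some $K\le43/\tau$. Then $\pi_K\le\frac18$, and \eqref{eq:unroll} gives $\cP_K\le E/4$.
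\end{proof}

\subsection{Total Complexity of the Algorithm}
It remains to link consecutive epochs and to add up their costs.

\begin{lemma}\label{lem:par}
For every $E>0$ we have $\cE_{E/2}\le2\cE_E$, and the parameters \eqref{eq:par} satisfy
\[
\frac1{\tau\sqrt\beta}\le\max\Big\{6\sqrt\kappa,\ \Big(\frac{352\,\delta R^2}E\Big)^{1/2},\ \Big(\frac{352L_2R^3}E\Big)^{2/7},\ \kappa^{3/10}\Big(\frac{352L_2R^3}E\Big)^{1/5}\Big\}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:phi}, for $0<\epsilon\le E_0/2$, Algorithm~\ref{alg:main} returns an $\epsilon$-optimal solution after
\[
O\left(\Big(\frac{L_2R^3}\epsilon\Big)^{2/7}+\kappa^{3/10}\Big(\frac{L_2R^3}\epsilon\Big)^{1/5}+\Big(\frac{\delta R^2}\epsilon\Big)^{1/2}+\sqrt\kappa\,\log\frac{E_0}\epsilon\right)
\]
oracle calls. The same bound holds for the number of subproblems solved, and the hidden constant is absolute.
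\end{theorem}

\begin{proof}
At the start, $\Delta(x_0,\nabla\phi(x_0))=0$. By $\tau\beta\le1/\kappa$ and \eqref{eq:rel},
\[
\cE_{E_0}(x_0,\nabla\phi(x_0))\le f(x_0)-f^*+D_g(x^*,x_0)\le\ip{\nabla g(x_0)+h'}{x_0-x^*}\le E_0 .
\]
If an epoch starts with $\cE_E\le E$, then by Theorem~\ref{thm:epoch} and Lemma~\ref{lem:par} it ends with $\cE_{E/2}\le E/2$. So $\cE_E(y,s)\le E$ holds whenever the outer loop tests $E$, and the output satisfies $f(y)-f^*\le E\le\epsilon$.

By Theorems~\ref{thm:inner} and~\ref{thm:epoch}, an epoch uses $O(1/(\tau\sqrt\beta))$ calls and subproblems. There are $\lceil\log_2(E_0/\epsilon)\rceil$ epochs, and their values of $E$ form a geometric sequence bounded below by $\epsilon$. Summing the bound of Lemma~\ref{lem:par} completes the proof.
\end{proof}

\section{Optimality of the SA-NPE Method}\label{sec:lower}
In this section $h=0$, $x_0=0$ and $H=\nabla^2\phi$. Three of the four terms in \eqref{eq:T} follow from classical instances. The term $\kappa^{3/10}Q^{1/5}$ needs a new one.

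\subsection{The Hard Instance}
The instance has $B$ blocks, each containing a chain of length $2m$. In each block the surrogate must dominate the curvature of the chain without revealing it. We arrange this by making the surrogate rotation invariant in the region that a method can reach with $m$ calls.

Fix integers $m,B\ge1$. For $y=(z,w)\in\br^{2m}\times\br^m$, put $e=(\mathbf 1,0)/\sqrt{2m}$ and
\begin{gather*}
V(z)=\Big(\sum_{j<2m}(z_j-z_{j+1})^2\Big)^{1/2},\\
\psi(y)=\sqrt{1+m^2V(z)^2+\|w\|^2},\qquad \rho(y)=\sqrt{1+\|y\|^2-\ip ey^2}.
\end{gather*}
Fix a smooth even function $\vartheta:\br\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\theta$ by $\theta(0)=1$, $\theta'(0)=0$ and $\theta''(t)=\vartheta(t)(1+t^2)^{-3/2}$, and let
\[
\chi(y)=\rho(y)\,\theta\big(\ip ey/\rho(y)\big).
\]

\begin{lemma}\label{lem:block}
The function $\chi$ is smooth, and its third derivative is bounded by an absolute constant. Moreover:
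\begin{enumerate}
\item[(a)] $0\preceq m^{-2}\nabla^2\psi\preceq9\nabla^2\chi$;
\item[(b)] $\max\{1,\|y\|/\sqrt2\}\le\chi(y)\le1+\|y\|$;
\item[(c)] if $z_j=0$ for all $j>m$, then $\chi=\sqrt{1+\|\cdot\|^2}$ in a neighborhood of $y=(z,w)$.
\end{enumerate}
\end{lemma}

Write $x\in\br^{4mB}$ as $x=(y^1,\dots,y^B,t)$, with $y^b=(z^b,w^b)$ and $t\in\br^{mB}$. The blocks are linked through
\[
\In_b=\sqrt{m/2}\;z^b_1,\quad \Out_b=\sqrt{m/2}\;z^b_{2m},\quad \Out_0=4B,\quad J(x)=\sum_{b=1}^B|\Out_{b-1}-\In_b|^3 .
\]
Define
\begin{equation}\label{eq:hard}
\begin{aligned}
\phi(x)&=9\sum_b(\chi(y^b)-1)+9\sum_j\Big(\sqrt{1+t_j^2}-1\Big)+\frac{J(x)}{m^2},\\
g(x)&=\frac1{2m^2}\Big[\sum_b(\psi(y^b)-1)+J(x)\Big]+\frac{\phi(x)}\kappa .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:hard}
Let $\kappa\ge144m^2B$ and $R_0=20B^{3/2}$. For an absolute constant $L_0\ge1$, the following hold.
\begin{enumerate}
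\item[(a)] $0\preceq\kappa^{-1}\nabla^2\phi\preceq\nabla^2g\preceq\nabla^2\phi$. The Hessian of $\phi$ is $L_0$-Lipschitz, and that of $g$ is $mL_0$-Lipschitz.
\item[(b)] $g$ has a minimizer of norm at most $R_0$, and $\|\nabla g(0)\|\le R_0^2$.
\item[(c)] If $\Out_B=0$ at $x$, then $g(x)-\min g\ge B/(2m^2)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:resist}
Suppose a deterministic method makes fewer than $mB$ oracle calls. Then there is an orthonormal coordinate system of $\br^{4mB}$ such that, on the instance \eqref{eq:hard} written in these coordinates, its output has $\Out_B=0$.
\end{proposition}

\begin{proof}
Treat the output as a query, and repeat it until there are exactly $mB$ queries. We choose the axes in $B$ phases of $m$ queries each. We maintain a subspace $\mathcal F$, initially the whole space, that is orthogonal to all queries answered so far. To remove a subspace from $\mathcal F$ means to pass to its orthogonal complement in $\mathcal F$.

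At the start of phase $b$, remove from $\mathcal F$ a subspace $\mathcal W_b$ of dimension $3m$ to carry $y^b$, and choose in it the axis of $z^b_1$. When the $i$-th query of the phase arrives, do two things.
\begin{itemize}
\item Remove from $\mathcal F$ a line containing the projection of the query onto $\mathcal F$. This line is the axis of the next coordinate $t_j$.
\item Choose the axis of $z^b_{i+1}$ in $\mathcal W_b$, orthogonal to the earlier axes and to all queries so far, including the present one.
\end{itemize}
At the end of the phase, choose the remaining axes of $z^b$ by the second rule, and let the rest of $\mathcal W_b$ carry $w^b$. Queries of earlier phases are orthogonal to $\mathcal W_b$. So each choice imposes at most $(2m-1)+m<3m$ linear conditions and is possible.

In the final coordinates, the $i$-th query of phase $b$ has $z^b_j=0$ for $j>i$. All later blocks and all later coordinates $t_j$ vanish there as well. In particular $\Out_b=\dots=\Out_B=0$. We check that the answer to this query depends only on the choices made so far.
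\begin{itemize}
\item The terms of $J$ with index larger than $b$ vanish together with their first two derivatives. The other terms of $J$, the earlier blocks and the assigned coordinates $t_j$ involve only axes already fixed.
\item The later blocks and the later $t_j$ contribute nothing to the values and gradients. To $\nabla^2\phi$ they contribute $9$ times the projector onto the current $\mathcal F$.
\item By Lemma~\ref{lem:block}(c), $\chi(y^b)$ and its derivatives are determined by $\mathcal W_b$.
\item Since $\|w^b\|^2=\|y^b\|^2-\|z^b\|^2$, the value and gradient of $\psi(y^b)$ are determined by $\mathcal W_b$ and the axes of $z^b_1,\dots,z^b_{i+1}$.
\end{itemize}
The oracle does not return $\nabla^2g$. Hence the answers can be given during the construction, and they are the true answers for the final instance.
\end{proof}

\subsection{The Lower Bound}
We use two classical results \cite[Chapter 7]{NY83}, in which $c_0,C_0>0$ are absolute constants. Let $\Lambda,R>0$, and let a deterministic first-order method make $T$ calls. In sufficiently high dimension there are quadratics $g$, each with a minimizer of norm at most $R$, as follows.
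\begin{enumerate}
\item[(i)] One has $0\preceq\nabla^2g\preceq\Lambda I$, and the error of the method is at least $c_0\Lambda R^2/(T+1)^2$.
\item[(ii)] For $\kappa\ge2$, another has $\kappa^{-1}\Lambda I\preceq\nabla^2g\preceq\Lambda I$, and the error is at least $c_0\kappa^{-1}\Lambda R^2\exp(-C_0T/\sqrt\kappa)$.
\end{enumerate}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $Q\ge C$ and $E_0\ge L_2R^3+\delta R^2+C\kappa^2\epsilon$. Suppose a deterministic method returns an $\epsilon$-optimal solution within $T$ oracle calls on every instance, of any dimension, that satisfies Assumptions~\ref{as:f} and~\ref{as:phi} with these constants. Then $T\ge c\,T_\epsilon$, where $T_\epsilon$ is defined in \eqref{eq:T}.
\end{theorem}

\begin{proof}
It suffices to treat the four terms of $T_\epsilon$ separately.

Apply (ii) with $\Lambda=E_0/R^2$ and $\phi=\frac\Lambda2\|\cdot\|^2$. Since $E_0/\epsilon\ge C\kappa^2$, this gives $T=\Omega(\sqrt\kappa\log(E_0/\epsilon))$, and in particular $T\ge1$. Next apply (i) with $\Lambda=\delta$ and $\phi=0$ to get $T=\Omega(\sqrt{\delta R^2/\epsilon})$. In both cases $R\|\nabla g(0)\|\le\Lambda R^2\le E_0$.

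The bound $T=\Omega(Q^{2/7})$ is that of \cite{ASS19}, with $\phi=g$. We recall the argument in order to check the condition on $E_0$. Take
\[
g=|B-z_1|^3+\textstyle\sum_{b=2}^B|z_{b-1}-z_b|^3
\]
on $\br^{2B}$, and choose the axis of $z_b$ orthogonal to the earlier axes and to the first $b$ queries. After fewer than $B$ calls, the output has $z_B=0$ and hence error at least $B$. The Hessian is $48$-Lipschitz, there is a minimizer of norm $B^{3/2}$, and $\|\nabla g(0)\|=3B^2$. After rescaling to the constants $L_2$ and $R$, the error is $\Omega(L_2R^3/B^{7/2})$ and $R\|\nabla g(0)\|\le L_2R^3$.

For the remaining term, replace $g$ and $\phi$ in \eqref{eq:hard} by $\sigma g(R_0\,\cdot/R)$ and $\sigma\phi(R_0\,\cdot/R)$, where $\sigma=L_2R^3/(L_0R_0^3)$. By Lemma~\ref{lem:hard}, if $\kappa\ge144m^2B$, this pair satisfies both assumptions, with $R\|\nabla g(0)\|\le L_2R^3$. Every point with $\Out_B=0$ has error at least
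\[
\frac{\sigma B}{2m^2}=\frac{L_2R^3}{16000\,L_0\,m^2B^{7/2}} .
\]
Put $\bar Q=Q/(20000L_0)$ and $\bar\kappa=\kappa/144$. Proposition~\ref{prop:resist} shows that
\begin{equation}\label{eq:mB}
T\ge mB\qquad\text{whenever}\qquad m^2B\le\bar\kappa\quad\text{and}\quad m^2B^{7/2}\le\bar Q .
\end{equation}
If $1\le\bar\kappa\le\bar Q\le\bar\kappa^{7/2}$, take $B=\lfloor(\bar Q/\bar\kappa)^{2/5}\rfloor$ and $m=\lfloor\sqrt{\bar\kappa/B}\rfloor$. These are positive integers that satisfy both conditions, and
\[
mB\ge\tfrac12\sqrt{\bar\kappa B}\ge\tfrac13\,\bar\kappa^{3/10}\bar Q^{1/5}.
\]
Outside this range $\kappa^{3/10}Q^{1/5}=O(\sqrt\kappa+Q^{2/7})$, so the earlier bounds suffice.
\end{proof}

The same instance locates the largest harmless relative error, even under the smoothness assumption that \cite{HJJ24} places on $g$.

\begin{corollary}\label{cor:threshold}
Fix $L_2$, $R$ and $E_0\ge L_2R^3$, let $\delta=0$, and let $\kappa$ depend on $\epsilon$. As $\epsilon\to0$, the deterministic oracle complexity is $O(\epsilon^{-2/7})$ if and only if $\kappa=O(\epsilon^{-2/7})$. This remains true if $\nabla^2g$ is also required to be $L_2$-Lipschitz.
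\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, divide $\sigma$ by $m$ in the last proof. Both Hessians are then $L_2$-Lipschitz, and \eqref{eq:mB} holds with its second condition replaced by $m^3B^{7/2}\le\bar Q$. Suppose that $\kappa/Q^{2/7}\to\infty$ along a sequence $\epsilon\to0$. Fix $m$ and take $B=\lfloor(\bar Q/m^3)^{2/7}\rfloor$. Eventually $B\ge1$ and $m^2B\le\bar\kappa$, so $T\ge\frac12m^{1/7}\bar Q^{2/7}$. Since $m$ is arbitrary, $T/Q^{2/7}\to\infty$ along the sequence.
\end{proof}

For this smaller class, we do not determine the exact complexity above the threshold.

\section{Subroutines for Approximating the Hessian}\label{sec:examples}
We describe three ways to satisfy Assumption~\ref{as:phi}.

\subsection{Approximation with Absolute Error}
If $\nabla^2g$ is $L_2$-Lipschitz and $\|H-\nabla^2g\|\le\delta$, take $\phi=g$ and $\kappa=1$. This is the setting of \cite{HJJ24}. With the fixed accuracy $\delta=L_2RQ^{-3/7}$, Theorem~\ref{thm:main} gives $O(Q^{2/7}+\log(E_0/\epsilon))$ calls.

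\subsection{Sub-Sampling Approximation}
Let $g=\frac1n\sum_{j=1}^ng_j$, where each $g_j$ is convex with $L$-Lipschitz Hessian. Fix a subset $\mathcal S$ of the indices and a number $a\ge1$, and put $\phi=\frac a{|\mathcal S|}\sum_{j\in\mathcal S}g_j$. Then $L_2=aL$. The left inequality in \eqref{eq:rel} holds with $\kappa=an/|\mathcal S|$, because the omitted components are convex. Only the one-sided bound $\nabla^2g\preceq\nabla^2\phi+\delta I$ remains to be verified. Since the sample is never redrawn, this bound is needed uniformly in $x$. Overestimation of the curvature by the sample leaves the term $Q^{2/7}$ unaffected as long as $|\mathcal S|\ge anQ^{-2/7}$.

\subsection{Losses with Discontinuous Second Derivative}
Let $g(x)=g_1(x)+\sum_j\ell_j(\ip{a_j}x)$, where $g_1$ is convex with $L_2$-Lipschitz Hessian and each $\ell_j'$ has all its difference quotients in $[\Lambda/\kappa,\Lambda]$. Asymmetric least squares is an example. In general $g$ is not twice differentiable. Nevertheless $\phi=g_1+\frac\Lambda2\sum_j\ip{a_j}{\cdot}^2$ satisfies Assumption~\ref{as:phi} with $H=\nabla^2\phi$ and $\delta=0$. Apart from $R$, the size of $\Lambda$ and of the vectors $a_j$ affects Theorem~\ref{thm:main} only through $\log E_0$.

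\begin{thebibliography}{99}\small
\bibitem{ABJS26} D.~Adil, B.~Bullins, A.~Jambulapati, A.~Sidford. Convex optimization with $p$-norm oracles. ALT, 2026.
\bibitem{Aga24} A.~Agafonov, D.~Kamzolov, A.~Gasnikov, A.~Kavis, K.~Antonakopoulos, V.~Cevher, M.~Tak\'a\v c. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
\bibitem{Aga26a} A.~Agafonov, A.~Ashabokov, A.~D'yakonov, M.~Tak\'a\v c, A.~Gasnikov, D.~Kamzolov. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.
\bibitem{Aga26b} A.~Agafonov, A.~Ashabokov, D.~Kamzolov, A.~D'yakonov, A.~Gasnikov, M.~Tak\'a\v c. Matching the lower bounds: stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693, 2026.
\bibitem{AABR02} F.~Alvarez, H.~Attouch, J.~Bolte, P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. 81, 2002.
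\bibitem{ASS19} Y.~Arjevani, O.~Shamir, R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 2019.
\bibitem{BBT17} H.~Bauschke, J.~Bolte, M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. 42, 2017.
\bibitem{CHJJS22} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, A.~Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem{Ball20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T.~Lee, A.~Sidford, K.~Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{CLLLZ26} L.~Chen, C.~Liu, L.~Luo, J.~C.~S.~Lui, J.~Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.
\bibitem{DTAB22} R.-A.~Dragomir, A.~Taylor, A.~d'Aspremont, J.~Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program. 194, 2022.
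\bibitem{GLZ17} S.~Ghadimi, H.~Liu, T.~Zhang. Second-order methods with cubic regularization under inexact information. arXiv:1710.05782, 2017.
\bibitem{HXBBM20} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
\bibitem{HJJ24} Z.~Huang, B.~Jiang, Y.~Jiang. Inexact and implementable accelerated Newton proximal extragradient method for convex optimization. arXiv:2402.11951, 2024.
\bibitem{KG22} D.~Kovalev, A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{Lan16} G.~Lan. Gradient sliding for composite optimization. Math. Program. 159, 2016.
\bibitem{LFN18} H.~Lu, R.~Freund, Yu.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28, 2018.
\bibitem{MS13} R.~Monteiro, B.~Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 2013.
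\bibitem{NY83} A.~Nemirovski, D.~Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{Nes08} Yu.~Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. Math. Program. 112, 2008.
\bibitem{NP06} Yu.~Nesterov, B.~Polyak. Cubic regularization of Newton method and its global performance. Math. Program. 108, 2006.
\bibitem{SS00} M.~Solodov, B.~Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. Math. Oper. Res. 25, 2000.
\bibitem{Tse08} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{ZCLZ26} X.~Zhang, L.~Chen, C.~Liu, J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
\end{thebibliography}

\appendix
\section{Proof of Technical Lemmas}

\subsection*{Proof of Lemma~\ref{lem:model}}
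By \eqref{eq:lip}, $\|\nabla^2\phi(u)-H(\tilde x)\|\le\delta+L_2\|u-\tilde x\|$ for all $u$.

(a) On $\cB$ this gives $\nabla^2\phi+\eta I\preceq P$, and so $P\succ0$. By \eqref{eq:rel} and $\tau\beta\le1/\kappa$,
\[
0\le D_{\tilde g}(u',u)\le D_\phi(u',u)+\tfrac\delta2\|u'-u\|^2\qquad\text{for all }u,u'.
\]
Hence $\tilde g$ is convex. For $u,u'\in\cB$ the right side is at most $\frac12\|u'-u\|_P^2$, since $\delta\le\eta$.

(b) Within distance $2r$ of $\tilde x$ we have $0\preceq P-\nabla^2\phi\preceq4\eta I$. The functions $q$ and $\phi$ agree to first order at $\tilde x$. Both claims follow by integration along segments, as does the bound $0\le q-\phi\le2\eta r^2$ on $\cB$.

(c) The function $q-\ip s\cdot$ is $1$-strongly convex in $\|\cdot\|_P$, and $w$ minimizes it over $\cB$. For $u\in\cB$, therefore,
\[
\tfrac12\|u-w\|_P^2\le q(u)-q(w)-\ip s{u-w}\le\Delta(u,s)-\Delta(w,s)+2\eta r^2 .
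\]
The claim follows from $\Delta(w,s)\ge0$.\qed

\subsection*{Proof of Lemma~\ref{lem:agd}}
The points $u_i$ and $\xi_i$ are convex combinations of points of $\cB$. We have $A_i=i(i+1)/4\ge a_i^2$, so $\beta A_N\ge121/4>30$.

Put $\bar h=h+\Psi$. We show by induction that $A_i(\tilde g+\bar h)(u_i)\le\Theta_i(z_i)$. Both sides vanish for $i=0$. For $i\ge1$, use the strong convexity of $\Theta_{i-1}$, the induction hypothesis, the bound $\tilde g\ge l_i$ and the identity $u_i-\xi_i=\frac{a_i}{A_i}(z_i-z_{i-1})$:
\begin{align*}
\Theta_i(z_i)&\ge\Theta_{i-1}(z_{i-1})+\tfrac12\|z_i-z_{i-1}\|_P^2+a_i(l_i+\bar h)(z_i)\\
&\ge A_{i-1}(l_i+\bar h)(u_{i-1})+a_i(l_i+\bar h)(z_i)+\tfrac{A_i^2}{2a_i^2}\|u_i-\xi_i\|_P^2\\
&\ge A_i\big[(l_i+\bar h)(u_i)+\tfrac12\|u_i-\xi_i\|_P^2\big].
\end{align*}
By Lemma~\ref{lem:model}(a), the last expression is at least $A_i(\tilde g+\bar h)(u_i)$.\qed

\subsection*{Proof of Lemma~\ref{lem:par}}
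Let $\tau',\beta'$ be the parameters for $E/2$. Halving $t$ multiplies the left side of the constraint in \eqref{eq:par} by at most $2\cdot\frac14$. Hence $\tau/2\le\tau'\le\tau$. It follows that $\beta'\le2\beta$ and $\tau'\beta'=\min\{\tau',1/\kappa\}\le\tau\beta$, which gives $\cE_{E/2}\le2\cE_E$.

If $\tau=1/6$, then $1/(\tau\sqrt\beta)=\max\{6,\sqrt{6\kappa}\}\le6\sqrt\kappa$. Otherwise the constraint holds with equality, so
\[
352\,\beta\tau^2\delta R^2\ge E\qquad\text{or}\qquad352\,\beta\tau^{7/2}L_2R^3\ge E .
\]
The first alternative gives the second entry of the maximum. The second alternative gives the third entry if $\beta=1$. If instead $\beta=1/(\kappa\tau)$, it reads $\tau^{-5/2}\le352L_2R^3/(\kappa E)$, and then $1/(\tau\sqrt\beta)=\sqrt{\kappa/\tau}$ is at most the fourth entry.\qed

\subsection*{Proof of Lemma~\ref{lem:block}}
The function $\theta$ is even and convex. It equals $\sqrt{1+t^2}$ on $[-1,1]$ and is at most $\sqrt{1+t^2}$ everywhere. Its perspective $\Xi(a,b)=b\,\theta(a/b)$ is convex for $b>0$, and $\chi(y)=\Xi(\ip ey,\rho(y))$. With $t=a/b$ we have $\partial_a\Xi=\theta'(t)$ and
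\[
\partial_b\Xi=\theta(t)-t\theta'(t)=1-\int_0^{|t|}u\,\theta''(u)\,du\ge1-\int_0^2\frac{u\,du}{(1+u^2)^{3/2}}=\frac1{\sqrt5}.
\]
Both partial derivatives are smooth functions of $t$ that are constant for $t\ge2$ and for $t\le-2$. Hence the derivatives of $\Xi$ of orders one to three are bounded on $\{b\ge1\}$. The same is true of $\sqrt{1+\|\cdot\|^2}$, uniformly in the dimension, and therefore of $\rho$. Since $\rho\ge1$, the chain rule bounds the third derivative of $\chi$. It also gives
\begin{equation}\label{eq:chi}
\nabla^2\chi\succeq\partial_b\Xi\,\nabla^2\rho\succeq\nabla^2\rho/\sqrt5 .
\end{equation}

(a) For $A\succeq0$ and $F_A(y)=\sqrt{1+\|y\|_A^2}$, differentiation gives
\begin{equation}\label{eq:FA}
\ip{\nabla^2F_A(y)u}u=\frac1{F_A(y)}\Big(\|u\|_A^2-\frac{\ip{Ay}u^2}{1+\|y\|_A^2}\Big)=\frac{\min_{\gamma\in\br}\,(\gamma^2+\|u-\gamma y\|_A^2)}{F_A(y)} .
\end{equation}
Write $\rho=F_A$ and $\psi=F_{A'}$. The quadratic form $V^2$ is that of the Laplacian of a path with $2m$ vertices. Its kernel is spanned by $\mathbf 1$, and its nonzero eigenvalues lie in $[4\sin^2\frac\pi{4m},4]\subseteq[m^{-2},4]$. Thus $A\preceq A'\preceq4m^2A$. By \eqref{eq:FA}, $0\preceq\nabla^2\psi\preceq4m^2\nabla^2\rho$. Now use \eqref{eq:chi} and $4\sqrt5<9$.

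(b) The tangents to $\theta$ at $0$ and $\pm1$ give $\theta(t)\ge\max\{1,(1+|t|)/\sqrt2\}$, which yields the lower bound. The bound $\theta(t)\le\sqrt{1+t^2}$ yields $\chi(y)\le\sqrt{1+\|y\|^2}$.

(c) If $z$ has at most $m$ nonzero entries, then $\ip ey^2\le\|y\|^2/2$, so $|\ip ey|<\rho(y)$. This strict inequality persists near $y$, and there $\chi^2=\rho^2+\ip e\cdot^2=1+\|\cdot\|^2$.\qed

\subsection*{Proof of Lemma~\ref{lem:hard}}
Let $S(x)=\sum_b(\psi(y^b)-1)+J(x)$, so that $g=S/(2m^2)+\phi/\kappa$. Both $S$ and $\phi$ are nonnegative.

(a) Lemma~\ref{lem:block}(a) gives $0\preceq m^{-2}\nabla^2S\preceq\nabla^2\phi$. As $\kappa\ge2$, the matrix inequalities follow. The terms of $J$ act on disjoint sets of coordinates, through affine forms whose gradients have norm at most $\sqrt m$. So $m^{-2}\nabla^2J$ is $6$-Lipschitz. The rest of $\phi$ is a sum over disjoint blocks of functions with bounded third derivatives. Finally, $\psi$ is the composition of $\sqrt{1+\|\cdot\|^2}$ with a linear map of norm at most $2m$, so $m^{-2}\nabla^2\psi$ is $O(m)$-Lipschitz.

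(c) At the point with $y^b=8Be$ for all $b$ and $t=0$, we have $\In_b=\Out_b=4B$ and $S=0$. By Lemma~\ref{lem:block}(b), $\phi\le72B^2$ there. The same lemma shows that $g$ is coercive. So $g$ has a minimizer, and
\begin{equation}\label{eq:ming}
\min g\le72B^2/\kappa\le B/(2m^2).
\end{equation}
By the Cauchy--Schwarz inequality, $|z_i-z_j|\le\sqrt{2m}\,V(z)$ for all $i,j$. Hence $|\In_b-\Out_b|\le mV(z^b)\le\psi(y^b)$. Since $|a|\le|a|^3+1$, every $x$ satisfies
\begin{equation}\label{eq:path}
\sum_b\big(|\Out_{b-1}-\In_b|+|\In_b-\Out_b|\big)\le S(x)+2B .
\end{equation}
If $\Out_B=0$, the left side is at least $4B$. Then $S(x)\ge2B$ and $g(x)\ge B/m^2$, and \eqref{eq:ming} gives (c).

(b) At a minimizer, $t=0$, and $S\le B$ by \eqref{eq:ming}. Therefore $\psi(y^b)\le2B$, and \eqref{eq:path} gives $|\In_b|\le7B$. Moreover
\[
|\ip e{y^b}|\le\sqrt{2m}\,\big(|z^b_1|+\sqrt{2m}\,V(z^b)\big)\le2|\In_b|+2\psi(y^b)\le18B .
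\]
Since $\rho\le\psi$, we get $\|y^b\|\le|\ip e{y^b}|+\rho(y^b)\le20B$. So the minimizer has norm at most $20B^{3/2}$. At the origin only the first term of $J$ has a nonzero gradient, and $\|\nabla g(0)\|\le3(4B)^2\sqrt{m/2}/m^2\le R_0^2$.\qed

\end{document}
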